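\documentclass[11pt,reqno]{amsart}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\I}{\mathbf 1}
\newcommand{\A}{\mathsf A}
\newcommand{\B}{\mathsf B}
\newcommand{\E}{\mathsf E}
\newcommand{\X}{\mathsf X}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\sD}{\widetilde D_\alpha}
\newcommand{\sH}{\widetilde H^{\uparrow}_\alpha}
\newcommand{\Om}{\Omega_{\alpha,D}}
\newcommand{\dd}{\mathrm d}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}

\begin{document}

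\title[Sharp continuity above order one]{Sharp Continuity of Sandwiched R\'enyi Distances\\ Above Order One,\\ and When Conditional Entropy Saturates It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For every order $\alpha>1$ we find the optimal trace-distance continuity bound for the sandwiched R\'enyi divergence to a compact convex set of finite-dimensional states, given only that this divergence never exceeds $\log D$. At distance $\delta$, with $\varepsilon=\min\{\delta,1-1/D\}$, the bound is
\[
 \frac{\alpha}{\alpha-1}\log\max_{1\le k<D}
 \frac{\varepsilon+(1-\varepsilon)k^{(1-\alpha)/\alpha}}
 {\bigl[(1-\varepsilon)^\alpha k^{1-\alpha}+\varepsilon^\alpha(D-k)^{1-\alpha}\bigr]^{1/\alpha}} .
\]
It remains valid and optimal after regularization, for families of sets closed under tensor products, partial traces and permutations.

The bound applies to the optimized sandwiched conditional entropy of a classical system with $D$ letters, and of a quantum system of dimension $d$ with $D=d^2$. When the conditioning dimension is unrestricted, it is the exact modulus at $\delta$ if and only if the maximizer $k$, times the identity, is a sum of $D$ orthogonal projections. For fixed $\alpha$ this covers all distances outside a set of length $O(1/D)$. On that set we determine the modulus only up to a relative error $1/(7(D-1)^2)$. For $D\ge3$, quantum side information makes the modulus strictly larger than the classical one at some distances.

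The proof replaces the maximal coupling of two distributions by a splitting of a holomorphic family of square roots.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{sec:intro}

A uniform continuity bound limits the change of an entropy when the state moves by $\delta$ in trace distance. The optimal bound for the von Neumann entropy is due to Audenaert \cite{Aud07}. For conditional entropy, the estimates of Alicki--Fannes and Winter \cite{AF04,Win16} were made optimal by Alhejji and Smith for classical states \cite{AS20}, and by Berta, Costa Rico, Kossmann, Lami and Zeiss in general \cite{BCK26}. Jabbour and Datta treated R\'enyi orders $\alpha<1$ with classical conditioning \cite{JD22}, and Cheng and Liu settled the fully quantum problem for $\alpha\in[\frac12,1)$ \cite{CL26}. Each time the answer is the binary expression
\begin{equation}\label{eq:Gamma}
 \Gamma_{\alpha,D}(\delta)=\frac1{1-\alpha}\log\bigl[(1-\varepsilon)^\alpha+(D-1)^{1-\alpha}\varepsilon^\alpha\bigr],
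 \qquad \varepsilon=\min\{\delta,1-1/D\},
\end{equation}
or its limit at $\alpha=1$. Quantum conditioning changes only the value of $D$.

Above order one this pattern breaks. Cheng and Liu observed that \eqref{eq:Gamma} fails at $\alpha=\infty$, and they left the range $1<\alpha<\infty$ open, classical distributions included. These orders control privacy amplification and decoupling \cite{Dup23}, as well as the strong converse of hypothesis testing \cite{MO15}. The best general trace-distance estimates we know are those of Bluhm, Capel, Gondolf and M\"obus \cite{BCGM}, which build on \cite{MD22,BG23} and are used in cryptographic analyses \cite{WBF26}. They concern the sandwiched divergence $\sD(\rho\|\cC)$ to any compact convex set $\cC$ for which $\sD(\,\cdot\,\|\cC)\le\log D$. This setting includes conditional entropy and the R\'enyi measures of entanglement and coherence. Three bounds are proved there, none of which dominates the others. Bounds in terms of fidelity are given in \cite{TT26}, and Lipschitz constants of the unconditional entropy are studied in \cite{HD19}.

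We find the optimal bound in the setting of \cite{BCGM}, for all $\alpha>1$, $D>1$ and $\delta$. Put $\theta=(\alpha-1)/\alpha$ and
\begin{equation}\label{eq:xy}
 x_\delta(k):=\bigl[(1-\delta)^\alpha k^{1-\alpha}+\delta^\alpha(D-k)^{1-\alpha}\bigr]^{1/\alpha},
 \qquad
 y_\delta(k):=\delta+(1-\delta)k^{-\theta}.
\end{equation}
The sharp modulus is
\begin{equation}\label{eq:Omega}
 \Om(\delta):=\frac1\theta\log\max_{1\le k<D}\frac{y_\varepsilon(k)}{x_\varepsilon(k)},
 \qquad \varepsilon=\min\{\delta,1-1/D\},
\end{equation}
where $k$ is real. The term $k=1$ is $\Gamma_{\alpha,D}$, but the maximizer $k_\delta$ tends to $D$ as $\delta\downarrow0$. For the usual families of free states, the same modulus holds for regularized divergences with no loss in the constant.

For conditional entropy the number $k_\delta$ has a concrete meaning. In an extremal pair, one state spreads mass $1-\delta$ evenly over $k$ of the $D$ letters and mass $\delta$ over the others. The second state moves the latter mass to a new value of the side information, which reveals the letter. With classical side information $k$ must be an integer. With quantum side information, the list of $k$ letters may be replaced by projections satisfying
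\begin{equation}\label{eq:sum}
 P_1+\dots+P_D=k\I .
\end{equation}
Kruglyak, Rabanovich and Samo\u{\i}lenko determined the set $\Lambda_D$ of such $k$ \cite{KRS02}. For $D\ge5$ it is an interval flanked by two discrete series. We prove that, with no restriction on the conditioning dimension, $\Om(\delta)$ is the exact modulus of conditional entropy if and only if $k_\delta\in\Lambda_D$. In the gaps of $\Lambda_D$ the modulus is strictly smaller, by a relative amount of at most $1/(7(D-1)^2)$. We do not find its exact value there.

For example, take $\alpha=2$, $D=3$ and the distance $\delta\approx0.322$ at which $k_\delta=3/2$. The exact modulus is about $0.713$, and it is attained using the three trine projections on a qubit. The best of the three bounds of \cite{BCGM} gives $0.886$, while \eqref{eq:Gamma} gives the invalid value $0.670$.

The proof imitates the maximal coupling. Two distributions at distance $\delta$ have a common part of mass $1-\delta$, and \eqref{eq:Omega} comes from estimating that part and the two remainders separately. Two distinct pure states have no nonzero common part. We therefore express the sandwiched divergence as the least boundary energy of a holomorphic family of square roots, and we split this family instead of the state. The splitting uses the Helstrom projection on the left and a Radon--Nikodym contraction on the right. Its two pieces have masses exactly $1-\delta$ and $\delta$, and their energies add up exactly. The use of complex interpolation for sandwiched divergences goes back to Beigi \cite{Bei13}. A coupling approach to continuity bounds is among the directions proposed in \cite{BCK26}.

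Section~\ref{sec:results} contains the theorems and the tools. Section~\ref{sec:saturation} builds the extremal pairs. The general bound is proved in Section~\ref{sec:proof}, and the theorem on conditional entropy in Section~\ref{sec:cond}. Section~\ref{sec:classical} makes the comparison with classical conditioning, and Section~\ref{sec:discussion} gives consequences and open questions. Two technical propositions are proved in Appendix~\ref{sec:appendix}.

\section{Main results and basic tools}\label{sec:results}

Quantum systems have finite dimension, and logarithms are to base $e$. We write $T(\rho,\sigma)=\frac12\norm{\rho-\sigma}_1$. Throughout, $1<\alpha<\infty$ and $\theta=(\alpha-1)/\alpha$. For $Y,\gamma\ge0$ let
\[
 q(Y\|\gamma):=\Tr\bigl[(\gamma^{-\theta/2}Y\gamma^{-\theta/2})^\alpha\bigr],
\]
with value $+\infty$ unless the support of $\gamma$ contains that of $Y$. The sandwiched divergence of a state is $\sD(\rho\|\gamma)=\frac1{\alpha-1}\log q(\rho\|\gamma)$ \cite{MDS13,WWY14}. The functional $q$ is jointly convex, multiplicative, nonincreasing in $\gamma$ and nonincreasing under channels \cite{MDS13,FL13,Bei13}. For a convex set $\cC$ of states, define
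\[
 Q_\cC(\rho):=\inf_{\gamma\in\cC}q(\rho\|\gamma)^{1/\alpha},
 \qquad
 \sD(\rho\|\cC):=\inf_{\gamma\in\cC}\sD(\rho\|\gamma)=\frac1\theta\log Q_\cC(\rho).
\]
If $\cC$ contains a faithful state, the infimum can be restricted to faithful $\gamma$, by mixing and monotonicity in $\gamma$.

\begin{theorem}[Sharp continuity bound]\label{thm:main}
Let $D>1$ be real, and let $\cC$ be a compact convex set of states with $\sD(\,\cdot\,\|\cC)\le\log D$ on all states. If $T(\rho,\sigma)\le\delta$, where $0<\delta\le1$, then
\begin{equation}\label{eq:main}
 \boxed{\;\bigl|\sD(\rho\|\cC)-\sD(\sigma\|\cC)\bigr|\le\Om(\delta).\;}
\end{equation}
For every $\alpha$, $D$ and $\delta$, equality holds for some such $\cC,\rho,\sigma$ on a qutrit.
\end{theorem}

Call a sequence of compact convex sets $\cC_n$ of states on $\A^{\otimes n}$ a \emph{free family} if it is closed under tensor products, partial traces over factors, and permutations of factors, as in \cite{BP10}. By subadditivity, the limit $\sD^\infty(\rho):=\lim_n\frac1n\sD(\rho^{\otimes n}\|\cC_n)$ exists whenever $\sD(\rho\|\cC_1)$ is finite.

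\begin{theorem}[Regularized sharp continuity bound]\label{thm:reg}
Let $D>1$, and let $(\cC_n)$ be a free family with $\sD(\,\cdot\,\|\cC_1)\le\log D$. If $T(\rho,\sigma)\le\delta$, where $0<\delta\le1$, then
\begin{equation}\label{eq:ncopy}
 \bigl|\sD(\rho^{\otimes n}\|\cC_n)-\sD(\sigma^{\otimes n}\|\cC_n)\bigr|\le n\,\Om(\delta)
\end{equation}
for every $n$. In particular,
\[
 \boxed{\;\bigl|\sD^\infty(\rho)-\sD^\infty(\sigma)\bigr|\le\Om(\delta).\;}
\]
For every $\alpha$, $D$ and $\delta$, equality holds for some such family and pair of states.
\end{theorem}

The optimized conditional entropy is $\sH(\A|\B)_\rho=-\inf_\omega\sD(\rho_{\A\B}\|\I_\A\otimes\omega_\B)$, where $\omega$ ranges over states. Let $\X$ be a classical register with $D\ge2$ letters. Define
\[
 M_{\alpha,D}(\delta):=\sup\bigl|\sH(\X|\B)_\rho-\sH(\X|\B)_\sigma\bigr|,
\]
where the supremum runs over all finite-dimensional $\B$ and all classical-quantum states on $\X\B$ with $T(\rho,\sigma)\le\delta$. Let $k_\delta$ be the maximizer in \eqref{eq:Omega}, which is unique by Lemma~\ref{lem:scalar}. Let $\Lambda_D$ be the set of $k$ for which \eqref{eq:sum} has a solution in orthogonal projections on a nonzero Hilbert space of any dimension.

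\begin{theorem}[Conditional entropy]\label{thm:cond}
Let $D,d\ge2$ be integers and let $0<\delta\le1$.
\begin{enumerate}
\item[(a)] The supremum of $|\sH(\A|\B)_\rho-\sH(\A|\B)_\sigma|$ over all finite-dimensional $\B$ and all bipartite states with $d_\A=d$ and $T(\rho,\sigma)\le\delta$ equals $M_{\alpha,d^2}(\delta)$.
\item[(b)] We have
\[
 \Bigl(1-\frac1{7(D-1)^2}\Bigr)\Om(\delta)\le M_{\alpha,D}(\delta)\le\Om(\delta).
\]
\item[(c)] The case of equality is given by
\[
 \boxed{\;M_{\alpha,D}(\delta)=\Om(\delta)\iff k_\delta\in\Lambda_D.\;}
\]
\end{enumerate}
For $D\ge4$, the set of $\delta$ with $k_\delta\notin\Lambda_D$ has Lebesgue measure at most $3/D+2/(\theta D^2)$.
\end{theorem}

\subsection{Basic tools}

\begin{lemma}[The scalar problem]\label{lem:scalar}
Let $0<\delta\le1-1/D$ and $s=\delta/(1-\delta)$. The equation
\begin{equation}\label{eq:root}
 (D-k)^\alpha=(sk)^\alpha+D\,(sk^\theta)^{\alpha-1}
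\end{equation}
has a unique root $\hat k\in(0,D)$, and $\hat k<(1-\delta)D$. The unique maximizer in \eqref{eq:Omega} is $k_\delta=\max\{1,\hat k\}$. It is continuous and nonincreasing in $\delta$ and takes every value in $[1,D)$. The function $\Om$ is nonnegative, strictly increasing on $(0,1-1/D]$, and equal to $\log D$ on $[1-1/D,1]$.
\end{lemma}

\begin{proof}
The left side of \eqref{eq:root} strictly decreases in $k$, and the right side strictly increases in $k$ and $s$. Hence the root is unique, continuous and strictly decreasing in $s$, and it tends to $D$ as $s\downarrow0$. It satisfies $s\hat k<D-\hat k$, that is, $\hat k<(1-\delta)D$. In particular $k_{1-1/D}=1$, and substitution gives $\Om(1-1/D)=\log D$.

Write $R=y_\delta(k)/x_\delta(k)=(s+k^{-\theta})\,[k^{1-\alpha}+s^\alpha(D-k)^{1-\alpha}]^{-1/\alpha}$ and $t=sk/(D-k)$. Then
\[
 \frac1\theta\,\partial_k\log R=\frac{1-t^\alpha}{k+t^\alpha(D-k)}-\frac1{k(1+sk^\theta)} .
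\]
This has the sign of
\begin{equation}\label{eq:stationary}
 (1-t^\alpha)\,sk^{1+\theta}-t^\alpha D,
\end{equation}
which is the sign of the left side of \eqref{eq:root} minus the right side. This identifies $k_\delta$ and shows that $\Om$ is continuous. Similarly, $\partial_s\log R$ has the sign of $k^\theta-t^{\alpha-1}$. For $\delta<1-1/D$ this is positive at $k=k_\delta$, since there $k\ge1$ and $t<1$. Thus $\Om(\delta+h)>\Om(\delta)$ for small $h>0$, and strict monotonicity follows. Finally, $R=\delta D^\theta+(1-\delta)^{1/\alpha}\ge1$ at $k=(1-\delta)D$.
\end{proof}

The hypothesis of Theorem~\ref{thm:main} does not depend on $\alpha$. This is known from resource theory \cite{RBTL20}, and we include the short proof.

\begin{lemma}[Domination]\label{lem:dom}
For a compact convex set $\cC$ of states, the following are equivalent.
\begin{enumerate}
\item[(i)] $\sD(\rho\|\cC)\le\log D$ for every state $\rho$.
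\item[(ii)] For every unit vector $\phi$ there is $\gamma\in\cC$ with $\langle\phi|\gamma|\phi\rangle\ge1/D$.
\item[(iii)] For every state $\rho$ there is $\gamma\in\cC$ with $\rho\le D\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Data processing gives $\sD(\proj\phi\,\|\gamma)\ge-\log\langle\phi|\gamma|\phi\rangle$, so (i) implies (ii). Assume (ii), and apply it to a top eigenvector of a state $G$. This gives $\max_{\gamma\in\cC}\Tr[G(D\gamma-\rho)]\ge\norm G_\infty-\Tr[G\rho]\ge0$, and the minimax theorem yields (iii). If $\rho\le D\gamma$, then $q(\rho\|\gamma)\le q(\rho\|\rho/D)=D^{\alpha-1}$. So (iii) implies (i).
\end{proof}

For $\cC=\{\I_\A/d_\A\otimes\omega_\B\}$ we have $\sD(\rho\|\cC)=\log d_\A-\sH(\A|\B)_\rho$. Considering the largest Schmidt coefficient shows that (ii) holds with $D=d_\A\min\{d_\A,d_\B\}$. For the separable states it holds with $D=\min\{d_\A,d_\B\}$.

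Next we rewrite $q$ as an energy. A function $F$ on the strip $0\le\operatorname{Re}z\le1$, with values in rectangular matrices, is called \emph{admissible} if it is bounded, continuous, and holomorphic in the interior. The harmonic measure of the strip at $\theta$ is $\mu=(1-\theta)\mu_0+\theta\mu_1$, where $\mu_j$ is a probability measure on the line $\operatorname{Re}z=j$. Set
\[
 \cE(F):=\int\norm{F}_2^2\,\dd\mu_0 .
\]
We use the Stein--Hirschman inequality for Schatten norms \cite[Theorem~3.1]{SBT17}, with exponents $2$ and $\infty$. For admissible $G$ it states that
\begin{equation}\label{eq:SH}
 \log\norm{G(\theta)}_{2\alpha}\le(1-\theta)\int\log\norm G_2\,\dd\mu_0+\theta\int\log\norm G_\infty\,\dd\mu_1 .
\end{equation}

\begin{lemma}[Holomorphic square roots]\label{lem:energy}
Let $\gamma>0$ and $Y\ge0$. If $F$ is admissible, $F(\theta)F(\theta)^\dagger=Y$, and $FF^\dagger\le\gamma$ on $\operatorname{Re}z=1$, then
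\[
 q(Y\|\gamma)\le\cE(F).
\]
These conditions hold, with $\cE(F)=q(Y\|\gamma)$, for the \emph{canonical function}
\begin{equation}\label{eq:canonical}
 F(z)=\gamma^{z/2}Z^{(1-z)/2}U,\qquad Z=(\gamma^{-\theta/2}Y\gamma^{-\theta/2})^\alpha .
\end{equation}
Here powers of $Z$ are taken on its support, and $U$ is a unitary chosen so that $F(\theta)=Y^{1/2}$.
\end{lemma}

\begin{proof}
Put $G(z)=\gamma^{-z/2}F(z)$. Then $\norm G_\infty\le1$ on $\operatorname{Re}z=1$, and $\norm G_2=\norm F_2$ on $\operatorname{Re}z=0$. Also $\norm{G(\theta)}_{2\alpha}^{2\alpha}=q(Y\|\gamma)$. Since $\alpha(1-\theta)=1$, the bound follows from \eqref{eq:SH} and Jensen's inequality.

For \eqref{eq:canonical} we have $F(\theta)F(\theta)^\dagger=\gamma^{\theta/2}Z^{1/\alpha}\gamma^{\theta/2}=Y$, so $U$ exists by polar decomposition. On $\operatorname{Re}z=1$ the power of $Z$ is a contraction. On $\operatorname{Re}z=0$ we have $\norm F_2^2=\Tr Z=q(Y\|\gamma)$.
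\end{proof}

We quote the description of $\Lambda_D$.

\begin{lemma}[Sums of projections \cite{KRS02,KRS03}]\label{lem:KRS}
We have $\Lambda_2=\{0,1,2\}$ and $\Lambda_3=\{0,1,\frac32,2,3\}$. For $D\ge4$, let $r_0=0$ and $r_{j+1}=D/(D-r_j)$. This sequence increases to $r_\infty=\frac12(D-\sqrt{D^2-4D})$, and
\[
 \Lambda_D=\{r_j:j\ge0\}\cup[r_\infty,D-r_\infty]\cup\{D-r_j:j\ge0\}.
\]
For every $D\ge2$, each rational point of $\Lambda_D$ is realized in finite dimension.
\end{lemma}

A \emph{gap} is a component $(k_-,k_+)$ of $[1,D]\setminus\Lambda_D$. Its endpoints are rational, and
\begin{equation}\label{eq:gap}
 \frac{k_+-k_-}{k_-}\le\frac1{D-1}.
\end{equation}
This is immediate for $D=2,3$ and for the gap $(D-1,D)$. For the remaining gaps, use $r_{j+1}-r_j=(r_jr_{j+1}/D)(r_j-r_{j-1})$ and $r_\infty^2\le D$. These show that their lengths are at most $r_2-r_1=1/(D-1)$.

\section{Pairs that saturate the bound}\label{sec:saturation}

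We begin with the extremal examples, since they show what the general argument has to preserve.

\subsection{A qutrit equality model}\label{sec:qutrit}

Fix $0<\delta<1$ and $1\le k<D$. Let
\begin{equation}\label{eq:qutrit}
 \rho=\diag(1-\delta,0,\delta),\qquad\sigma=\diag(1-\delta,\delta,0),\qquad W=\diag(1/k,0,1).
\end{equation}
Then $T(\rho,\sigma)=\delta$. Let $\cC_n$ consist of the states $\gamma$ on $n$ qutrits whose marginals satisfy $\Tr[\gamma_JW^{\otimes|J|}]\le D^{-|J|}$ for all $J\subseteq\{1,\dots,n\}$. This is a free family. For any state $\tau$, the state $\tau/D+(1-1/D)\proj2$ belongs to $\cC_1$. Thus $\sD(\,\cdot\,\|\cC_1)\le\log D$ by Lemma~\ref{lem:dom}.

Tensor powers of $\diag(k/D,1-k/D,0)\in\cC_1$ give $Q_{\cC_n}(\sigma^{\otimes n})\le(D^\theta x_\delta(k))^n$. For $\gamma\in\cC_n$, measuring in the standard basis and applying H\"older's inequality gives
\[
 y_\delta(k)^n=\Tr\bigl[(\rho W^\theta)^{\otimes n}\bigr]
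 \le q(\rho^{\otimes n}\|\gamma)^{1/\alpha}\,\bigl(\Tr[\gamma W^{\otimes n}]\bigr)^\theta .
\]
Hence $Q_{\cC_n}(\rho^{\otimes n})\ge(D^\theta y_\delta(k))^n$, and
\begin{equation}\label{eq:qutrit-sharp}
 \sD(\rho^{\otimes n}\|\cC_n)-\sD(\sigma^{\otimes n}\|\cC_n)\ge\frac n\theta\log\frac{y_\delta(k)}{x_\delta(k)} .
\end{equation}
If $\delta$ is replaced by $\varepsilon$ and $k=k_\delta$, the right side is $n\,\Om(\delta)$.

\subsection{Realizing the model with quantum side information}\label{sec:frames}

Now let $D$ be an integer. For positive classical-quantum operators $Y$ on $\X\B$, put
\[
 Q(Y):=\inf_\omega q(Y\|\I_\X\otimes\omega)^{1/\alpha},
 \qquad\text{so that}\qquad \sH(\X|\B)_\rho=-\frac1\theta\log Q(\rho).
\]
The functional $Q$ is homogeneous of degree one and additive over direct sums in $\B$ \cite{MDS13,Tom16}.

Given a rational $k\in\Lambda_D\cap[1,D]$, choose projections on some $\mathbb C^m$ satisfying \eqref{eq:sum}. Define
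\[
 L_k=\frac1m\sum_i\proj i\otimes P_i,\qquad L_k'=\frac1m\sum_i\proj i\otimes(\I-P_i).
\]
These operators are orthogonal, with traces $k$ and $D-k$. For $u,v\ge0$,
\begin{equation}\label{eq:block}
 Q(uL_k+vL_k')\le\bigl[ku^\alpha+(D-k)v^\alpha\bigr]^{1/\alpha},\qquad Q(L_k)=k^{1/\alpha}.
\end{equation}
The upper bounds come from $\omega=\I/m$. For the lower bound on $Q(L_k)$, measure the projection $\sum_i\proj i\otimes P_i$. It has weight $k$ under both $L_k$ and $\I_\X\otimes\omega$, so $q(L_k\|\I_\X\otimes\omega)\ge k$ for every $\omega$.

Add one dimension to $\B$, and let $e$ be the state with a fixed letter supported on the new dimension. Then $Q(e)=1$. For $k<D$, the pair
\begin{equation}\label{eq:cqpair}
 \rho=\frac{1-\delta}kL_k\oplus\delta e,\qquad
 \sigma=\Bigl(\frac{1-\delta}kL_k+\frac\delta{D-k}L_k'\Bigr)\oplus0
\end{equation}
has $T(\rho,\sigma)=\delta$, $Q(\rho)=y_\delta(k)$ and $Q(\sigma)\le x_\delta(k)$. The rational points are dense in $\Lambda_D$. Using \eqref{eq:cqpair} with $\varepsilon$ in place of $\delta$, we obtain
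\begin{equation}\label{eq:if}
 k_\delta\in\Lambda_D\quad\Longrightarrow\quad M_{\alpha,D}(\delta)\ge\Om(\delta).
\end{equation}

In a gap we combine the blocks of its two endpoints.

\begin{lemma}[Near saturation in a gap]\label{lem:gap}
If $k_\delta$ lies in a gap $(k_-,k_+)$, then
\[
 M_{\alpha,D}(\delta)\ge\Bigl(1-\frac1{7(D-1)^2}\Bigr)\Om(\delta).
\]
\end{lemma}

\begin{proof}
Write $k_*=k_\delta$, $\Omega=\Om(\delta)$ and $\beta=1/\theta$. Since $k_*>1$, we have $\delta<1-1/D$, and \eqref{eq:stationary} vanishes at $k_*$. With $s=\delta/(1-\delta)$, set
\[
 c=sk_*/D,\qquad f=1-k_*/D,\qquad t=c/f .
\]
Then $(1-\delta)c+\delta f=\delta$. The vanishing of \eqref{eq:stationary} reads $c+k_*^{-\theta}=ct^{-\alpha}$. For $0<k\le D$ define
\[
 \psi(k)=(1+ck^\theta)^\beta+(D-k)f^\beta,\qquad u_k=(c+k^{-\theta})^{\beta-1},\qquad v=f^{\beta-1}.
\]
Put $p_k=ku_k$ and $p_k'=(D-k)v$. Because $\alpha(\beta-1)=\beta$,
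\begin{equation}\label{eq:psi}
 k^{1/\alpha}u_k+cp_k+fp_k'=\psi(k)=ku_k^\alpha+(D-k)v^\alpha .
\end{equation}
The ratio $p_k'/p_k$ strictly decreases in $k$, since $p_k=k^\theta(1+ck^\theta)^{\beta-1}$. At $k_*$ we have $v/u_{k_*}=t$, so the ratio equals $s$. Dividing by $p_{k_*}+p_{k_*}'$, we read off from \eqref{eq:psi} that $y_\delta(k_*)/x_\delta(k_*)=\psi(k_*)^\theta$. Thus $\psi(k_*)=e^\Omega$.

As $s$ lies between the ratios at $k_-$ and $k_+$, there are weights $w_\pm\ge0$ with $\sum_\pm w_\pm p_{k_\pm}=1-\delta$ and $\sum_\pm w_\pm p'_{k_\pm}=\delta$. The states
\[
 \rho=\Bigl(\bigoplus_\pm w_\pm u_{k_\pm}L_{k_\pm}\Bigr)\oplus\delta e,\qquad
 \sigma=\Bigl(\bigoplus_\pm w_\pm\bigl(u_{k_\pm}L_{k_\pm}+vL'_{k_\pm}\bigr)\Bigr)\oplus0
\]
are at distance $\delta$. By \eqref{eq:block}, \eqref{eq:psi} and $(1-\delta)c+\delta f=\delta$,
\[
 Q(\rho)=\sum_\pm w_\pm\psi(k_\pm),\qquad Q(\sigma)\le\sum_\pm w_\pm\psi(k_\pm)^{1/\alpha}.
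\]
Therefore $M_{\alpha,D}(\delta)\ge\log\min_\pm\psi(k_\pm)$.

It remains to compare $\psi(k_\pm)$ with $\psi(k_*)$. With $b=ck^\theta$,
\[
 \psi'(k)=c(c+k^{-\theta})^{\beta-1}-f^\beta,\qquad
 \psi''(k)=-\frac{1-\theta}{k^2}\,\frac b{(1+b)^2}\,(1+b)^\beta .
\]
So $\psi$ is concave and $\psi'(k_*)=0$. Hence $(1+b)^\beta\le\psi(k)\le e^\Omega$, and
\[
 \frac b{(1+b)^2}\le\min\{\tfrac14,\log(1+b)\}\le\min\{\tfrac14,\theta\Omega\}.
\]
Since $\theta(1-\theta)\le\frac14$, we get $|\psi''(k)|\le e^\Omega\min\{1,\Omega\}/(4k^2)$. Taylor's theorem and \eqref{eq:gap} give
\[
 \psi(k_\pm)\ge e^\Omega(1-\xi),\qquad\xi=\frac{\min\{1,\Omega\}}{8(D-1)^2}\le\frac18 .
\]
The claim follows from $\log(1-\xi)\ge-8\xi/7$.
\end{proof}

\section{Proof of the sharp continuity bound}\label{sec:proof}

In each example above, $\rho$ and $\sigma$ share a part of mass $1-\delta$. The next proposition gives, for arbitrary states, the three estimates that such a common part would provide. The number $a_1$ stands for the contribution of the common part, and $a_2$ for that of the rest of $\sigma$. The system $\E$ is needed only for Theorem~\ref{thm:reg}.

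\begin{proposition}[Holomorphic maximal coupling]\label{prop:coupling}
Let $\rho,\sigma$ be states on $\A$, and put $\delta=T(\rho,\sigma)$ and $\Delta=(\rho-\sigma)_+$. Let $\tau$ be a state on $\E$, and let $\gamma>0$ act on $\A\E$. There are $a_1,a_2\ge0$ such that
\begin{align}
 a_1+a_2&=q(\sigma\otimes\tau\|\gamma),\label{eq:c1}\\
 t^\alpha a_1+a_2&\ge\bigl(t(1-\delta)+\delta\bigr)^\alpha\,q(\tau\|\Tr_\A\gamma),\label{eq:c2}\\
 q(\rho\otimes\tau\|\lambda\gamma+\nu\Delta\otimes\eta)&\le\lambda^{1-\alpha}a_1+\nu^{1-\alpha}\delta\,q(\tau\|\eta)\label{eq:c3}
\end{align}
for all $t,\lambda,\nu>0$ and all $\eta>0$ on $\E$.
\end{proposition}

\noindent This is proved in Appendix~\ref{sec:app-coupling}. It confines any pair of states to the region bounded by the qutrit model.

\begin{proposition}[Comparison with the equality model]\label{prop:compare}
Let $\cC_\A,\cC_\E,\cC_{\A\E}$ be convex sets of states, each containing a faithful state. Assume that $\cC_{\A\E}$ contains all products of elements of $\cC_\A$ and $\cC_\E$, and that $\Tr_\A\cC_{\A\E}\subseteq\cC_\E$. Let $\delta=T(\rho,\sigma)>0$. Suppose that each of $\rho$ and $(\rho-\sigma)_+/\delta$ is dominated by $D$ times an element of $\cC_\A$. For a state $\tau$ on $\E$, put
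\[
 x=\frac{Q_{\cC_{\A\E}}(\sigma\otimes\tau)}{D^\theta Q_{\cC_\E}(\tau)},\qquad
 y=\frac{Q_{\cC_{\A\E}}(\rho\otimes\tau)}{D^\theta Q_{\cC_\E}(\tau)} .
\]
Then $y/x\le e^{\theta\Om(\delta)}$. If $\delta<1-1/D$, there is $k\in[1,(1-\delta)D]$ with
\begin{equation}\label{eq:region}
 x\ge x_\delta(k)\qquad\text{and}\qquad y\le y_\delta(k).
\end{equation}
\end{proposition}

\begin{proof}
Fix faithful states $\gamma\in\cC_{\A\E}$ and $\eta\in\cC_\E$, and take $a_1,a_2$ from Proposition~\ref{prop:coupling}. Choose $\gamma'\in\cC_\A$ with $\Delta\le\delta D\gamma'$. For $0<\lambda<1$ and $\nu=(1-\lambda)/(\delta D)$,
\[
 \lambda\gamma+\nu\Delta\otimes\eta\le\lambda\gamma+(1-\lambda)\gamma'\otimes\eta\in\cC_{\A\E}.
\]
Hence \eqref{eq:c3} gives
\[
 Q_{\cC_{\A\E}}(\rho\otimes\tau)^\alpha\le\lambda^{1-\alpha}a_1+(1-\lambda)^{1-\alpha}(\delta D^\theta)^\alpha q(\tau\|\eta).
\]
For $a,b\ge0$, the infimum of $\lambda^{1-\alpha}a^\alpha+(1-\lambda)^{1-\alpha}b^\alpha$ over $\lambda$ is $(a+b)^\alpha$. Minimizing over $\lambda$ and $\eta$ therefore yields
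\begin{equation}\label{eq:a1}
 Q_{\cC_{\A\E}}(\rho\otimes\tau)\le a_1^{1/\alpha}+\delta D^\theta Q_{\cC_\E}(\tau).
\end{equation}
For $0<t\le1$, write \eqref{eq:c1} as
\begin{equation}\label{eq:split}
 q(\sigma\otimes\tau\|\gamma)=(1-t^\alpha)\,a_1+(t^\alpha a_1+a_2).
\end{equation}
Bound the first term by \eqref{eq:a1} and the second by \eqref{eq:c2}, using $\Tr_\A\gamma\in\cC_\E$. Taking the infimum over $\gamma$ gives
\begin{equation}\label{eq:star}
 x^\alpha\ge(1-t^\alpha)(y-\delta)_+^\alpha+D^{1-\alpha}\bigl(t(1-\delta)+\delta\bigr)^\alpha .
\end{equation}
At $t=1$ this says $x\ge D^{-\theta}$. The domination of $\rho$ and the multiplicativity of $q$ give $y\le1$. So $y/x\le D^\theta$, which settles the case $\delta\ge1-1/D$.

Let $\delta<1-1/D$ and $k_0=(1-\delta)D$. Then $x_\delta(k_0)=D^{-\theta}$. If $y\le y_\delta(k_0)$, then \eqref{eq:region} holds with $k=k_0$. Otherwise, since $y\le1=y_\delta(1)$, there is $k\in[1,k_0)$ with $y=y_\delta(k)$. Put
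\begin{equation}\label{eq:uv}
 u=\frac{1-\delta}k,\qquad v=\frac\delta{D-k},\qquad t=\frac vu<1 .
\end{equation}
Then $(y-\delta)^\alpha=ku^\alpha$ and $t(1-\delta)+\delta=Dv$. So \eqref{eq:star} becomes
\[
 x^\alpha\ge k(u^\alpha-v^\alpha)+Dv^\alpha=x_\delta(k)^\alpha .
\]
This proves \eqref{eq:region}, and the bound on $y/x$ follows from \eqref{eq:Omega}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $\rho\ne\sigma$. By Lemma~\ref{lem:dom}, every state is dominated by $D$ times an element of $\cC$. In particular, $\cC$ contains a faithful state. Proposition~\ref{prop:compare} with trivial $\E$ gives
\[
 \sD(\rho\|\cC)-\sD(\sigma\|\cC)\le\Om(T(\rho,\sigma))\le\Om(\delta),
\]
where the last step is Lemma~\ref{lem:scalar}. The hypotheses are symmetric in the two states, so \eqref{eq:main} follows. Sharpness is \eqref{eq:qutrit-sharp} with $n=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reg}]
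We change one copy at a time, as in Winter's treatment of order one \cite{Win16}. After a common permutation, the states $\rho^{\otimes j}\otimes\sigma^{\otimes(n-j)}$ and $\rho^{\otimes(j-1)}\otimes\sigma^{\otimes(n-j+1)}$ take the form $\rho\otimes\tau$ and $\sigma\otimes\tau$. Proposition~\ref{prop:compare} applies to the sets $\cC_1,\cC_{n-1},\cC_n$, with $\rho$ and $\sigma$ in either order. So each of the $n$ steps changes $\sD(\,\cdot\,\|\cC_n)$ by at most $\Om(\delta)$. Sharpness is again \eqref{eq:qutrit-sharp}.
\end{proof}

\section{Proof of the conditional-entropy theorem}\label{sec:cond}

For a faithful classical-quantum state $\sigma$, the optimizer $\omega$ in $Q(\sigma)$ is unique and faithful. By \cite[Lemma~5]{HT16} it satisfies the fixed-point equation
\begin{equation}\label{eq:fixed}
 \sum_iZ_i=Q(\sigma)^\alpha\,\omega,\qquad
 \text{where }\ \sigma=\sum_i\proj i\otimes\sigma_i,\quad Z_i=(\omega^{-\theta/2}\sigma_i\,\omega^{-\theta/2})^\alpha .
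\end{equation}
The following proposition recovers the projections of Section~\ref{sec:frames} from any almost extremal sequence. The dimension of $\B$ may grow along the sequence.

\begin{proposition}[Rigidity]\label{prop:rigid}
Let $0<\delta<1-1/D$. Let $(\rho_n,\sigma_n)$ be pairs of classical-quantum states with $\sigma_n>0$, $T(\rho_n,\sigma_n)\le\delta$ and $Q(\rho_n)/Q(\sigma_n)\to e^{\theta\Om(\delta)}$. Let $\omega_n$ be the optimizer for $\sigma_n$. Then there are projections $P_{n,1},\dots,P_{n,D}$ with
\begin{equation}\label{eq:rigid}
 \norm{[P_{n,i},\omega_n]}_1\to0,\qquad
 \Bigl\lVert\Bigl(\sum_iP_{n,i}-k_\delta\I\Bigr)\omega_n\Bigr\rVert_1\to0 .
\end{equation}
If $\sigma_n$ is diagonal, then so are $\omega_n$ and the $P_{n,i}$.
\end{proposition}

\noindent This is proved in Appendix~\ref{sec:app-rigid}.

\begin{proof}[Proof of Theorem~\ref{thm:cond}]
(a) Let $W_1,\dots,W_{d^2}$ be the Weyl unitaries on $\A$. Let $\Phi_i$ be the corresponding Bell projections on $\A\A'$. We use two maps, both of which preserve trace distance.

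The first sends $\rho_{\A\B}$ to $\hat\rho=d^{-2}\sum_i\proj i\otimes W_i\rho W_i^\dagger$. By convexity,
\[
 q(\hat\rho\|\I_\X\otimes\omega_{\A\B})=d^{-2\alpha}\sum_iq(\rho\|W_i^\dagger\omega_{\A\B}W_i)\ge d^{1-\alpha}q(\rho\|\I_\A\otimes\omega_\B).
\]
Equality holds for $\omega_{\A\B}=\I_\A/d\otimes\omega_\B$. Hence $\sH(\X|\A\B)_{\hat\rho}=\sH(\A|\B)_\rho+\log d$.

The second sends $\rho=\sum_i\proj i\otimes\rho_i$ to $\check\rho=\sum_i\Phi_i\otimes\rho_i$. This state is invariant under every $W_j\otimes\overline{W_j}$. By convexity, the reference state on $\A'\B$ may be taken of the form $\I_{\A'}/d\otimes\omega_\B$. Since $\sum_i\Phi_i=\I_{\A\A'}$,
\begin{equation}\label{eq:bell}
 \sH(\A|\A'\B)_{\check\rho}=\sH(\X|\B)_\rho-\log d .
\end{equation}
The two maps show that the two suprema agree.

(b) Take $\cC=\{\I_\X/D\otimes\omega\}$, so that $Q_\cC=D^\theta Q$. Every classical-quantum state $\zeta$ satisfies $\zeta\le\I_\X\otimes\zeta_\B$. This applies to $\rho$ and to the normalized positive part of $\rho-\sigma$. So Proposition~\ref{prop:compare} applies with trivial $\E$, $x=Q(\sigma)$ and $y=Q(\rho)$. With Lemma~\ref{lem:scalar}, it gives the upper bound. The lower bound is \eqref{eq:if} together with Lemma~\ref{lem:gap}.

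(c) One direction is \eqref{eq:if}. Conversely, assume $M_{\alpha,D}(\delta)=\Om(\delta)$. If $\delta\ge1-1/D$, then $k_\delta=1\in\Lambda_D$. Otherwise take a maximizing sequence of pairs, ordered so that $Q(\rho_n)\ge Q(\sigma_n)$. Mix both states of each pair with the same sufficiently small amount of the maximally mixed state. By the continuity in (b), Proposition~\ref{prop:rigid} then applies.

We pass to an exact solution of \eqref{eq:sum} by a compactness argument familiar from the study of synchronous correlations \cite{DPP19,MPS21}. Let $\mathfrak A$ be the universal unital $C^*$-algebra generated by projections $p_1,\dots,p_D$. Let $\pi_n$ be the representation with $\pi_n(p_i)=P_{n,i}$. Let $\varphi$ be a weak-$*$ limit point of the states $a\mapsto\Tr[\omega_n\pi_n(a)]$. The first limit in \eqref{eq:rigid} gives $\varphi(p_ia)=\varphi(ap_i)$ for all $a\in\mathfrak A$, so $\varphi$ is a trace. The second gives $\varphi(ah)=0$ for all $a$, where $h=\sum_ip_i-k_\delta$. Hence $\varphi(a^*h^2a)=\varphi(aa^*h^2)=0$ for all $a$. So $h$ vanishes in the GNS representation of $\varphi$, and $k_\delta\in\Lambda_D$.

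Finally, let $D\ge4$. Then $r_\infty\le2$ and $r_\infty-1=r_\infty^2/D\le4/D$. If $k_\delta\notin\Lambda_D$, then either $k_\delta>D-r_\infty$ or $1<k_\delta<r_\infty$. In the first case, Lemma~\ref{lem:scalar} gives $\delta<1-k_\delta/D<2/D$. For the second case, let $s(k)$ solve \eqref{eq:root} for given $k\ge1$, and put $w=(D-k)/(D-1)\le1$. At $s=s(1)w^{1/\theta}/k$, the right side of \eqref{eq:root} is at most $w^\alpha(D-1)^\alpha=(D-k)^\alpha$. So $s(k)\ge s(1)w^{1/\theta}/k$. Since $\dd\delta/\dd\log s\le\frac14$, the second case occupies an interval of length at most
\[
 \frac14\log\frac{s(1)}{s(r_\infty)}
 \le\frac14\Bigl(\log r_\infty+\frac1\theta\log\frac{D-1}{D-r_\infty}\Bigr)
 \le\frac1D+\frac2{\theta D^2}.\qedhere
\]
\end{proof}

\section{Classical conditioning: a strict separation}\label{sec:classical}

For $\alpha\in[\frac12,1]$ and unrestricted $\B$, the fully quantum modulus in dimension $d$ is the classical modulus with $d^2$ letters \cite{BCK26,CL26}. This rule fails for every finite $\alpha>1$. Let $M^{\rm cl}_{\alpha,D}$ be defined as $M_{\alpha,D}$, but with both states diagonal in a fixed basis of $\B$. It is the modulus of Arimoto's conditional entropy.

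\begin{corollary}[Quantum versus classical side information]\label{cor:classical}
Let $D\ge2$ be an integer and let $0<\delta\le1$. Then $M^{\rm cl}_{\alpha,D}(\delta)=\Om(\delta)$ if and only if $k_\delta$ is an integer. Consequently,
\[
 M^{\rm cl}_{\alpha,D}(\delta)<M_{\alpha,D}(\delta)\qquad\text{whenever }k_\delta\in\Lambda_D\setminus\mathbb Z .
\]
Such $\delta$ exist for every $D\ge3$, and they include whole intervals for $D\ge5$.
\end{corollary}

\begin{proof}
For integer $k$, the pair \eqref{eq:cqpair} with $m=1$ and $P_i\in\{0,1\}$ is classical. Conversely, assume equality. We may take $\delta<1-1/D$ and apply Proposition~\ref{prop:rigid} to a classical maximizing sequence, made faithful as above. The operator $\sum_iP_{n,i}$ is diagonal with integer entries. So the second norm in \eqref{eq:rigid} is at least the distance from $k_\delta$ to $\mathbb Z$, which must therefore vanish. The remaining claims follow from Theorem~\ref{thm:cond}(c) and Lemmas~\ref{lem:scalar} and~\ref{lem:KRS}.
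\end{proof}

\section{Discussion and outlook}\label{sec:discussion}

\subsection{A bound that uses the known value at one state}
In applications one of the two states is often an ideal state whose entropy is known. Let $\cC$ be as in Theorem~\ref{thm:main}, and let $0<\delta=T(\rho,\sigma)<1-1/D$. Both $x_\delta$ and $y_\delta$ strictly decrease on $[1,(1-\delta)D]$. So for every $k$ in this interval, \eqref{eq:region} gives
\[
 \sD(\sigma\|\cC)\le\log D+\frac1\theta\log x_\delta(k)
 \quad\Longrightarrow\quad
 \sD(\rho\|\cC)\le\log D+\frac1\theta\log y_\delta(k).
\]
The model \eqref{eq:qutrit} shows that the conclusion is optimal for each $k$.

\subsection{Entanglement}
Let $\cC_n$ be the separable states, with one party of dimension $D\ge2$ per copy and the other of unrestricted dimension. Then the moduli of both $\sD(\,\cdot\,\|\cC_1)$ and $\sD^\infty$ lie between $M_{\alpha,D}$ and $\Om$. In particular, they equal $\Om(\delta)$ whenever $k_\delta\in\Lambda_D$.

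The upper bound is Theorem~\ref{thm:reg}. For the lower bound, apply the map $\rho\mapsto\check\rho$ of Section~\ref{sec:cond} with $d=D$, using only the $D$ Bell states obtained from diagonal Weyl unitaries. Their uniform mixture is separable, so $\sD(\check\rho\|\cC_1)\le\log D-\sH(\X|\B)_\rho$. A state that is separable across $\A:\A'\B$ satisfies $\gamma\le\I_\A\otimes\gamma_{\A'\B}$, so \eqref{eq:bell} gives the reverse inequality. Since $\sH$ is additive \cite{Tom16}, the same argument on tensor powers shows that $\sD^\infty(\check\rho)$ has the same value.

\subsection{The orders one and infinity}
Fix $\delta>0$. For $\alpha$ close to $1$, the right side of \eqref{eq:root} exceeds the left side at $k=1$. Then $k_\delta=1$ and $\Om(\delta)=\Gamma_{\alpha,D}(\delta)$. As $\alpha\downarrow1$, $\sD$ decreases to the relative entropy, so this limit commutes with the infimum over $\cC_n$. Let $\alpha\downarrow1$ in \eqref{eq:ncopy} at fixed $n$, and then let $n\to\infty$. Under the hypotheses of Theorem~\ref{thm:reg}, the regularized relative entropies of $\rho$ and $\sigma$ differ by at most
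\[
 h_2(\varepsilon)+\varepsilon\log(D-1),
\]
where $h_2$ is the binary entropy. For the regularized relative entropy of entanglement, this improves the bound of \cite{Win16}.

For large orders, use the choice $k=(1-\varepsilon)D$ and the inequality $x_\varepsilon(k)\ge\max\{(1-\varepsilon)k^{-\theta},D^{-\theta}\}$. They give
\[
 (1-\varepsilon)^{1/\alpha}+\varepsilon D^\theta\le e^{\theta\Om(\delta)}\le1+\varepsilon D^\theta .
\]
So $\Om(\delta)$ tends to the min-entropy modulus $\log\min\{D,1+\delta D\}$ recalled in \cite{CL26}. For $\delta\le1-1/D$, the right side is the operator-space bound of \cite{BCGM}.

\subsection{Open questions}
The exact value of $M_{\alpha,D}(\delta)$ remains open when $k_\delta$ lies in a gap. This includes all sufficiently small $\delta$, for which $k_\delta\in(D-1,D)$. We expect direct sums of blocks at the two endpoints of the gap, with optimized parameters, to be extremal. We have not proved this. For a fixed conditioning dimension, Theorem~\ref{thm:main} gives the bound $\Om$ with $D=d_\A\min\{d_\A,d_\B\}$. We do not claim that it is then optimal, because our extremal pairs use additional dimensions of $\B$. The Petz and non-optimized conditional entropies above order one are not covered by our argument.

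\appendix

\section{Technical proofs}\label{sec:appendix}

\subsection{The holomorphic maximal coupling}\label{sec:app-coupling}

\begin{proof}[Proof of Proposition~\ref{prop:coupling}]
Let $\Pi$ be the support projection of $\Delta$, and put $\Pi^\perp=\I-\Pi$. Since $\rho\le\sigma+\Delta$, there are operators $K_1,K_2$ on $\A$ with
\begin{equation}\label{eq:douglas}
 \rho^{1/2}=\sigma^{1/2}K_1+\Delta^{1/2}K_2,\qquad K_1^\dagger K_1+K_2^\dagger K_2\le\I .
\end{equation}
For instance, take $K_1=\sigma^{1/2}(\sigma+\Delta)^{-1}\rho^{1/2}$ and $K_2=\Delta^{1/2}(\sigma+\Delta)^{-1}\rho^{1/2}$, with the inverse on the support. Below, $\Pi$, $K_1$ and $K_2$ act as the identity on $\E$.

Let $F$ be the canonical function of $(\sigma\otimes\tau,\gamma)$, so that $F(\theta)=\sigma^{1/2}\otimes\tau^{1/2}$. Writing block rows in brackets, define
\begin{equation}\label{eq:F12}
 \boxed{\;F_1:=\bigl[\,\Pi F,\ \ \Pi^\perp FK_1\,\bigr],\qquad F_2:=\Pi^\perp F\,(\I-K_1K_1^\dagger)^{1/2},\;}
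\end{equation}
and put $a_j=\cE(F_j)$. At every point of the strip,
\[
 F_1F_1^\dagger+F_2F_2^\dagger=\Pi FF^\dagger\Pi+\Pi^\perp FF^\dagger\Pi^\perp .
\]
Since $\Pi$ acts on $\A$ alone,
\begin{equation}\label{eq:pyth}
 \Tr_\A\bigl[F_1F_1^\dagger+F_2F_2^\dagger\bigr]=\Tr_\A\bigl[FF^\dagger\bigr].
\end{equation}
Taking the trace and integrating against $\mu_0$ proves \eqref{eq:c1}.

From \eqref{eq:douglas} we get $\Pi^\perp\sigma^{1/2}K_1=\Pi^\perp\rho^{1/2}$. Also $\Tr[\Pi^\perp(\sigma-\rho)]=\delta$. Together with \eqref{eq:pyth}, this gives the masses of the two pieces:
\begin{equation}\label{eq:masses}
 \Tr_\A\bigl[F_2(\theta)F_2(\theta)^\dagger\bigr]=\delta\tau,\qquad
 \Tr_\A\bigl[F_1(\theta)F_1(\theta)^\dagger\bigr]=(1-\delta)\tau .
\end{equation}
Let $G(z)=[\,t^{\alpha(1-z)/2}F_1(z),\ F_2(z)\,]$. The scalar factor has squared modulus $t^\alpha$ on $\operatorname{Re}z=0$, $t$ at $z=\theta$, and $1$ on $\operatorname{Re}z=1$. Rearrange $G$ into the block row $\widehat G=[\,(\langle j|\otimes\I_\E)G\,]_j$, where $|j\rangle$ runs over an orthonormal basis of $\A$. Then $\widehat G\widehat G^\dagger=\Tr_\A[GG^\dagger]$. By \eqref{eq:masses}, this equals $(t(1-\delta)+\delta)\tau$ at $\theta$. By \eqref{eq:pyth}, it is at most $\Tr_\A\gamma$ on $\operatorname{Re}z=1$. Since $\cE(\widehat G)=t^\alpha a_1+a_2$, Lemma~\ref{lem:energy} gives \eqref{eq:c2}.

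For \eqref{eq:c3}, let $F'$ be the canonical function of $(\tau,\eta)$. Set
\[
 V(z)=\bigl[\,\lambda^{\alpha(z-\theta)/2}F(z),\ \ \nu^{\alpha(z-\theta)/2}\Delta^{1/2}\otimes F'(z)\,\bigr],
 \qquad J(z)=V(z)\begin{bmatrix}K_1\\K_2\end{bmatrix}.
\]
By \eqref{eq:douglas}, $J(\theta)=\rho^{1/2}\otimes\tau^{1/2}$ and $JJ^\dagger\le VV^\dagger$. On $\operatorname{Re}z=1$ we have $VV^\dagger\le\lambda\gamma+\nu\Delta\otimes\eta$. On $\operatorname{Re}z=0$, we drop the contraction on the range of $\Pi$ and keep it on the complement, where $\Delta$ vanishes:
\begin{align*}
 \norm{\Pi J}_2^2&\le\norm{\Pi V}_2^2=\lambda^{1-\alpha}\norm{\Pi F}_2^2+\nu^{1-\alpha}\delta\,\norm{F'}_2^2,\\
 \norm{\Pi^\perp J}_2^2&=\lambda^{1-\alpha}\norm{\Pi^\perp FK_1}_2^2 .
\end{align*}
Adding and integrating gives $\cE(J)\le\lambda^{1-\alpha}a_1+\nu^{1-\alpha}\delta\,q(\tau\|\eta)$. Lemma~\ref{lem:energy} now yields \eqref{eq:c3}.
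\end{proof}

\subsection{Rigidity of almost extremal pairs}\label{sec:app-rigid}

\begin{proof}[Proof of Proposition~\ref{prop:rigid}]
We omit the index $n$ from operators. Put $k=k_\delta$ and $\delta_n=T(\rho_n,\sigma_n)$. By Lemma~\ref{lem:scalar}, $k<(1-\delta)D$. Define $u>v$ and $t=v/u$ by \eqref{eq:uv}. These numbers do not depend on $n$.

\emph{Step 1: the coupling is almost tight.}
By Proposition~\ref{prop:compare} and the strict monotonicity of $\Om$, we have $\delta_n\to\delta$. Let $k_n\in[1,(1-\delta_n)D]$ be given by \eqref{eq:region}. Since the maximizer is unique, $k_n\to k$. The convergence of $Q(\rho)/Q(\sigma)$ then forces both inequalities in \eqref{eq:region} to be asymptotically tight:
\begin{equation}\label{eq:limits}
 Q(\rho)\to y_\delta(k),\qquad Q(\sigma)^\alpha\to ku^\alpha+(D-k)v^\alpha=(1-t^\alpha)ku^\alpha+Dv^\alpha .
\end{equation}
Construct $F,F_1,F_2$ as in \eqref{eq:F12}, with trivial $\E$ and $\gamma=\I_\X\otimes\omega$. Note that $\Tr\gamma=D$. In this normalization \eqref{eq:a1} reads $Q(\rho)\le a_1^{1/\alpha}+\delta_n$, so $\liminf a_1\ge ku^\alpha$. Now \eqref{eq:split} and \eqref{eq:limits} give
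\begin{equation}\label{eq:tight}
 \limsup\,(t^\alpha a_1+a_2)\le Dv^\alpha .
\end{equation}

\emph{Step 2: the mixed moments converge.}
Let
\[
 G(z)=\bigl[\,u^{-\alpha(1-z)/2}F_1(z),\ \ v^{-\alpha(1-z)/2}F_2(z)\,\bigr].
\]
By \eqref{eq:pyth}, $\norm G_2^2\le D$ on $\operatorname{Re}z=1$. By \eqref{eq:tight}, $\limsup\cE(G)\le D$. By \eqref{eq:masses}, the two blocks of $G(\theta)$ have squared norms $(1-\delta_n)/u\to k$ and $\delta_n/v\to D-k$. Since $\int G\,\dd\mu=G(\theta)$,
\[
 \int\norm{G-G(\theta)}_2^2\,\dd\mu=\int\norm G_2^2\,\dd\mu-\norm{G(\theta)}_2^2\to0 .
\]
Fix a real $p\in(0,1)$. By Harnack's inequality, harmonic measure at $p$ is at most a constant times $\mu$. Hence $\norm{G(p)-G(\theta)}_2\to0$. Reading this block by block, and using \eqref{eq:canonical} and \eqref{eq:pyth}, we obtain
\begin{equation}\label{eq:moments}
 \sum_i\Tr[Z_i^{1-p}\omega^p]=\norm{F_1(p)}_2^2+\norm{F_2(p)}_2^2\to ku^{\alpha(1-p)}+(D-k)v^{\alpha(1-p)},
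\end{equation}
with $Z_i$ as in \eqref{eq:fixed}. The limit also holds at $p=0$ by \eqref{eq:limits}, and trivially at $p=1$.

\emph{Step 3: extracting the projections.}
Put $w=\omega^{1/4}$, $z_i=Z_i^{1/4}$, $u_0=u^{\alpha/4}$ and $v_0=v^{\alpha/4}$. Let $g(r)=(r-u_0)(r-v_0)=\sum_{j=0}^2g_jr^j$, and define $N_i=\sum_{j=0}^2g_jz_i^jw^{2-j}$. By \eqref{eq:moments},
\[
 \sum_i\norm{N_i}_2^2=\sum_{j,l}g_jg_l\sum_i\Tr\bigl[z_i^{j+l}w^{4-j-l}\bigr]\to k\,g(u_0)^2+(D-k)\,g(v_0)^2=0 .
\]
The Hermitian operators $H_i=(2z_i-(u_0+v_0)w)/(u_0-v_0)$ satisfy
\[
 H_i^2-w^2=\frac{2(N_i+N_i^\dagger)}{(u_0-v_0)^2}.
\]
For $Y,Y'\ge0$ one has $\norm{Y^{1/2}-Y'^{1/2}}_4\le\norm{Y-Y'}_2^{1/2}$ \cite{And88}. Therefore $\norm{\,|H_i|-w}_4\to0$.

Let $P_i$ be the spectral projection of $H_i$ for $[0,\infty)$. It commutes with $|H_i|$, and $H_i=(2P_i-\I)|H_i|$. It follows that
\[
 \norm{[P_i,w]}_4\to0,\qquad\bigl\lVert z_i-\bigl(u_0P_i+v_0(\I-P_i)\bigr)w\bigr\rVert_4\to0 .
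\]
Take fourth powers, using $\norm w_4=1$ and H\"older's inequality. This gives
\[
 \norm{[P_i,\omega]}_1\to0,\qquad\bigl\lVert Z_i-\bigl(u^\alpha P_i+v^\alpha(\I-P_i)\bigr)\omega\bigr\rVert_1\to0 .
\]
Sum the second relation over $i$, and insert \eqref{eq:fixed} and \eqref{eq:limits}. The result is
\[
 (u^\alpha-v^\alpha)\Bigl\lVert\Bigl(\sum_iP_i-k\I\Bigr)\omega\Bigr\rVert_1\to0,
\]
which proves \eqref{eq:rigid}.

If $\sigma$ is diagonal, its unique optimizer is invariant under diagonal unitaries and is therefore diagonal. Then $Z_i$, $H_i$ and $P_i$ are diagonal as well.
\end{proof}

\end{document}
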